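\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\usepackage{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\ind}[1]{\mathbb{I}[#1]}
\newcommand{\tY}{\tilde{Y}}
\newcommand{\tP}{\tilde{P}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\cZ}{\mathcal{Z}}
\newcommand{\cov}{\mathrm{cov}}
\newcommand{\size}{\mathrm{size}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Hel}{d_{\mathrm{H}}}
\newcommand{\Ber}{\mathrm{Ber}}
\newcommand{\Ch}{\mathrm{Ch}}

\title{Conformal Classification without Inverting the Label Noise:\\ Optimal Set Size, Capacity, and Sample Complexity}
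\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Noise-adaptive conformal methods recover coverage of the clean label by inverting a transition matrix. The inverse may not exist, and for structured labels its norm grows exponentially with the number of coordinates. This paper determines what can be achieved in those cases. We give one method with finite-sample marginal coverage under every convex contamination model, including singular and feature-dependent ones. For every score, its sets are as small as any valid method can guarantee, up to a coverage slack and a sample size factor that do not depend on the noise. We then compute this optimum for labels with $L$ independently corrupted coordinates. If clean calibration would give sets of size $e^{RL}$, the best size that subexponentially many noisy observations can guarantee is $e^{L\Psi(R)+o(L)}$, for an explicit function $\Psi$. For bit flips, this is exponentially smaller than the label space exactly when $R$ is below the Shannon capacity. Removing the loss altogether, for sets of $k$ labels, takes $\exp\{\Theta(L^{1/3}r^{2/3})\}$ observations, where $r$ is the radius of a Hamming ball with $k$ elements.
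\end{abstract}

\section{Introduction}

\subsection{Background and Motivation}

A conformal classifier uses held-out data to turn the output of a model into a set that contains the label of a new observation with a prescribed probability \citep{vovk2005}. If the held-out labels are contaminated, the usual guarantee applies to the contaminated label and not to the true one. \citet{bortolotti2025} restore it by applying the inverse $W$ of a known transition matrix $T$ to the empirical coverage. With $K$ classes and $n$ calibration points, their correction is $\mathcal{O}(\|W\|_1\sqrt{\log K/n})$, where $\|W\|_1$ is the largest absolute column sum. This suggests that marginal coverage is cheap even when the number of labels is enormous.

That conclusion needs $\|W\|_1$ to stay bounded. Very large label spaces, however, usually consist of structured objects, such as vectors of attributes or segmentation masks, and then nearly every recorded label is wrong somewhere. If each of $L$ binary attributes is flipped with probability $\epsilon$, then $K=2^L$ and $\|W\|_1=(1-2\epsilon)^{-L}$. The correction is vacuous until $n$ exceeds a power of $K$. The BigEarthNet labels studied by \citet{bortolotti2025} have this form, with $19$ attributes, before being merged into six classes for analysis. In other problems $T$ is singular or varies with the features, and there is no inverse to apply.

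We ask how much of this difficulty is due to inversion and how much is unavoidable. Given a model and a contamination process, how small can a valid prediction set be? How many noisy labels does it take to do as well as with clean ones?

\subsection{Main Contributions and Related Work}

Our first contribution answers these questions in general. Algorithm~\ref{alg:main} is valid for every convex contamination model (Theorem~\ref{thm:coverage}). Its expected size is bounded by a modulus (Theorem~\ref{thm:upper}), and the same modulus limits every valid method (Theorem~\ref{thm:lower}). No condition number enters the comparison.

Our main results evaluate this optimum for structured labels. Theorem~\ref{thm:capacity} gives the exact exponent of the optimal size for every noise process that acts independently and identically on the coordinates. The exponent is the same for all sample sizes from just above $L$ to $e^{o(L)}$, and for bit flips it reaches its trivial value at the Shannon capacity. Theorem~\ref{thm:sample} finds the sample size at which the loss disappears, up to a constant in the exponent and for all set sizes. For sets of polynomial size it is $\exp\{\Theta(L^{1/3})\}$, whereas inversion needs $\exp\{\Theta(L)\}$.

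The closest work is that of \citet{bortolotti2025}. Like \citet{sesia2025}, \citet{clarkson2024} and \citet{penso2025}, they assume invertible class-conditional noise and adjust the threshold of a given score. Bounds for non-monotone risks \citep{angelopoulos2026,aldirawi2026} could be applied to the noise-corrected loss, but they scale with its range, which again involves $W$. \citet{einbinder2024} study when the noise can safely be ignored. \citet{cauchois2024b} show that covering the true label from partial labels can force large sets, and relax the coverage target. \citet{correia2024} relate set size to entropy when the labels are clean. These works do not determine the optimal size under a given noise process.

Several of our tools come from elsewhere. Tests between convex sets of distributions go back to \citet{lecam1973} and \citet{birge1983}, and we use the form given by \citet{goldenshluger2015}. Hellinger moduli govern the estimation of linear functionals \citep{donoho1991}, and \citet{cauchois2024a} protect prediction sets against a divergence ball of test distributions. Theorem~\ref{thm:capacity} uses soft covering \citep{wyner1975,cuff2013}, an entropy bound in the style of \citet{witsenhausen1975}, and the change of measure of \citet{tyagi2020}.

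Theorem~\ref{thm:sample} is related to population recovery. Estimating the mass of one string to accuracy $\eta$ from bit-flipped samples takes $\exp\{\Theta(L^{1/3}\log^{2/3}(1/\eta))\}$ observations, unless $\eta$ is exponentially small \citep{polyanskiy2017,de2020}. Summing over $k$ strings gives the exponent $L^{1/3}\log^{2/3}k$, which we show is not the right one. Polynomial bounds are known if the distribution is supported on $k$ strings \citep{de2016}, but a distribution-free method cannot assume this. Our upper bound combines partial identifiers \citep{wigderson2016} with a halving argument inspired by \citet{kothari2014}. Our lower bound rests on a separate argument, which turns weak indistinguishability under light noise into strong indistinguishability under heavy noise.

\section{Methods}

\subsection{Problem Statement and Notation}

Let $(X_i,Y_i,\tY_i)$, for $i\in[n+1]$, be i.i.d.\ with unknown law $P$. The features lie in $\mathbb{R}^d$ and have law $\mu$. The clean label lies in a set $\cY$ with $K\ge2$ elements, and the noisy label lies in a finite set $\cZ$. We observe $(X_i,\tY_i)_{i\le n}$ and $X_{n+1}$.

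\begin{assumption}\label{ass:model}
There is a known non-empty compact convex set $\Gamma$ of distributions on $\cY\times\cZ$ that contains the conditional law of $(Y,\tY)$ given $X=x$, for every $x$.
\end{assumption}

A known matrix $T_{zy}=\P[\tY=z\mid Y=y]$, invertible or not, corresponds to the set $\Gamma$ of all laws $\pi(y)T_{zy}$. More generally, the law of $\tY$ given $(X,Y)=(x,y)$ may vary arbitrarily with $x$ inside a known closed convex set for each $y$. This covers an imprecisely known $T$, bounded feature-dependent noise, and partial labels.

Let $\cP(\mu)$ denote the laws with feature marginal $\mu$ that satisfy Assumption~\ref{ass:model}, and write $\tP$ for the law of $(X,\tY)$ under $P$. A possibly randomized method is \emph{valid} if $\P[Y_{n+1}\in\hat C(X_{n+1})]\ge1-\alpha$ under every such law, where $\alpha\in(0,1)$.

A \emph{rule} is a function $c(x,y)\in[0,1]$, the probability of including $y$ at $x$. We identify a set-valued function with its indicator, and define
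\[
|c(x)|:=\sum_yc(x,y),\qquad\size_\mu(c):=\E_\mu|c(X)|,\qquad\cov_P(c):=\E_P[c(X,Y)].
\]

\subsection{Relevant Technical Background}

A pre-trained model supplies a score $\hat s(x,y)\in[0,1]$ and nested sets $C_t(x):=\{y:\hat s(x,y)\le t\}$, with clean coverage $F(t):=\cov_P(C_t)$. We assume nothing about the score.

The Hellinger distance is given by $\Hel^2(A,B)=\int(\sqrt{dA}-\sqrt{dB})^2$. Its square is jointly convex, and $\TV(A^{\otimes m},B^{\otimes m})\le\sqrt m\,\Hel(A,B)$. We need the following classical fact. All proofs are in Appendix~\ref{app:proofs}.

\begin{lemma}[Le Cam, Birg\'e]\label{lem:test}
Let $\mathcal{G}$ and $\mathcal{B}$ be non-empty convex sets of distributions on a finite set, at Hellinger distance at least $h>0$. There is a function $\phi$ such that $\E_A[e^{-\phi}]\le1-h^2/4$ for all $A\in\mathcal{G}$ and $\E_B[e^{\phi}]\le1-h^2/4$ for all $B\in\mathcal{B}$.
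\end{lemma}

\subsection{The Set Size Modulus}

Suppose the sets $C(x)$ cover the clean label with probability $p$. A valid method can exploit this only as far as the noisy data confirm it. It must also cover under every law that would have produced similar data.

\begin{definition}\label{def:modulus}
A law $P'\in\cP(\mu)$ is \emph{$(C,p,h)$-confusable} if some $P\in\cP(\mu)$ satisfies $\cov_P(C)\ge p$ and $\Hel(\tP,\tP')\le h$. When such laws exist, the \emph{set size modulus} at level $a\le1$ is
\[
M_\mu(C;p,a,h):=\sup_{P'\ \text{confusable}}\ \inf\{\size_\mu(c):\cov_{P'}(c)\ge a\}.
\]
\end{definition}

The modulus is non-increasing in $p$ and non-decreasing in $a$ and $h$. The infimum runs over all rules, so the best response to noise need not be another member of the nested family.

\subsection{Adaptive Prediction Sets without Inversion}

Let $N:=n+1$, let $\hat\mu$ be the empirical distribution of $X_1,\dots,X_N$, and put
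\[
\ell:=\log(2KN),\qquad\delta_n:=5\sqrt{\ell/n}.
\]
A \emph{candidate} is a pair $j=(t,p)$, with $p\in\{0,1/N,\dots,1\}$, such that $\cov_P(C_t)\ge p$ for some $P\in\cP(\hat\mu)$. Thresholds that give the same sets at all $N$ points are identified. Hence there are at most $(NK+1)(N+1)\le2N^2K$ candidates.

For each candidate, let $c_j$ be a rule on the support of $\hat\mu$ that solves
\begin{equation}\label{eq:program}
\min_c\ \size_{\hat\mu}(c)\quad\text{subject to}\quad\cov_{P'}(c)\ge1-\alpha+\delta_n\ \text{ for all $(C_t,p,\delta_n)$-confusable }P'\in\cP(\hat\mu).
\end{equation}
By construction, the convex sets
\begin{align*}
\mathcal{G}_j&:=\{\tP:P\in\cP(\hat\mu),\ \cov_P(C_t)\ge p\},\\
\mathcal{B}_j&:=\{\tP':P'\in\cP(\hat\mu),\ \cov_{P'}(c_j)<1-\alpha+\delta_n\}
\end{align*}
are at Hellinger distance at least $\delta_n$. Let $\phi_j$ be the function given by Lemma~\ref{lem:test}, with $\phi_j\equiv1$ if $\mathcal{B}_j$ is empty. Finding $c_j$ and $\phi_j$ amounts to solving convex problems of dimension polynomial in $n$, $K$ and $|\cZ|$. All these choices, and the order used to break ties below, are taken to be measurable functions of $\hat\mu$ alone.

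\begin{algorithm}[!htb]
\DontPrintSemicolon
\KwIn{Data $(X_i,\tY_i)_{i\le n}$, test features $X_{n+1}$, score $\hat s$, model $\Gamma$, level $\alpha$.}
If $2\delta_n>\alpha$, return $\cY$.\;
Set $\cI_1:=\{1,\dots,\lceil n/2\rceil\}$ and $\cI_2:=[N]\setminus\cI_1$.\;
Compute $c_j$ and $\phi_j$ for every candidate $j$.\;
Accept $c_j$ if $\sum_{i\in\cI_1}\phi_j(X_i,\tY_i)\ge0$. Also accept the rule $c\equiv1$.\;
Let $\hat c$ be the accepted rule that minimizes $\sum_{i\in\cI_2}|c(X_i)|$.\;
\KwOut{A set $\hat C(X_{n+1})$ that includes each $y$ with probability $\hat c(X_{n+1},y)$.}
\caption{Noise-adaptive classification without inversion}\label{alg:main}
\end{algorithm}

\subsection{Lower Bound on Coverage}

\begin{theorem}\label{thm:coverage}
Under Assumption~\ref{ass:model}, Algorithm~\ref{alg:main} satisfies $\P[Y_{n+1}\in\hat C(X_{n+1})]\ge1-\alpha$ for every $n\ge1$ and every score.
\end{theorem}

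The correction $\delta_n$ does not involve $\Gamma$. The severity of the noise affects only the size of the solutions of~\eqref{eq:program}, which we study next.

\section{Theoretical Bounds on Set Size}

\subsection{Upper Bound for the Adaptive Method}

\begin{theorem}\label{thm:upper}
Under Assumption~\ref{ass:model}, if $2\delta_n\le\alpha$, the output of Algorithm~\ref{alg:main} satisfies
\[
\E|\hat C(X_{n+1})|\le\inf_{t\in[0,1]}M_\mu\big(C_t;\,F(t)-\delta_n,\ 1-\alpha+2\delta_n,\ \delta_n\big)+\frac1n.
\]
\end{theorem}

For example, suppose $\Gamma$ says that the law of $\tY$ given $(x,y)$ is within total variation $\zeta$ of column $y$ of an invertible $T$. The statistic $\sum_{y\in C_t(X)}W_{y\tY}$ is bounded by $\|W\|_1$ and estimates the coverage of $C_t$ with bias at most $2\zeta\|W\|_1$. Taking $c=C_t$ in Definition~\ref{def:modulus} gives $\E|\hat C(X_{n+1})|\le\E|C_t(X)|+1/n$ whenever
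\[
F(t)\ge1-\alpha+3\delta_n+2\|W\|_1(\delta_n+2\zeta).
\]
For $\zeta=0$ this margin has the order of the correction of \citet{bortolotti2025}, with $\log(Kn)$ in place of $\log K$.

\subsection{Lower Bound for All Methods}

The next result applies even to methods that are told $\mu$, $C$ and $p$ in advance.

\begin{theorem}\label{thm:lower}
Fix $\mu$, $C$ and $p$ such that $\cP_0:=\{P\in\cP(\mu):\cov_P(C)\ge p\}$ is non-empty. Consider any method that uses $m$ noisy observations.
\begin{enumerate}
\item[(i)] Suppose its marginal coverage is at least $a$ on $\cP(\mu)$ and its expected size is at most $s$ on $\cP_0$. Then $s\ge M_\mu(C;p,a-\sqrt m\,h,h)$ for every $h\ge0$.
\item[(ii)] Suppose instead that each of these two bounds holds conditionally on the calibration data, with probability at least $3/4$. Then $s\ge M_\mu(C;p,a,1/(3\sqrt m))$.
\end{enumerate}
\end{theorem}

Taking $h=\delta_n$ and comparing with Theorem~\ref{thm:upper} gives the following.

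\begin{corollary}\label{cor:optimal}
Fix $\eta\in(0,\alpha]$. Suppose some method using $m$ observations has marginal coverage at least $1-\alpha+\eta$ on $\cP(\mu)$, and expected size at most $s$ whenever $F(t)\ge p$. If $(2+\sqrt m)\delta_n\le\eta$, then Algorithm~\ref{alg:main} has expected size at most $s+1/n$ whenever $F(t)\ge p+\delta_n$.
\end{corollary}

Thus Algorithm~\ref{alg:main} matches any such guarantee with $\mathcal{O}(m\log(Kn)/\eta^2)$ observations, without knowing $\mu$, $t$ or $p$. Against competitors of type (ii), the factor $\eta^{-2}$ is not needed and the slack in the level is $2\delta_n$.

\section{Structured Labels}

\subsection{Setup}

From now on $\cY=\cA^L$ for a fixed finite alphabet $\cA$ with at least two letters. Each coordinate passes independently through a fixed column-stochastic matrix $V$, so that $T=V^{\otimes L}$ is known. Logarithms are natural.

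Fix $\alpha$ and $p\in(1-\alpha,1)$. We call $C$ a \emph{good $k$-list} if $|C(x)|\le k$ for all $x$ and $\cov_P(C)\ge p$. If some $C_t$ is a good $k$-list, standard conformal prediction with clean labels returns a subset of it, except with probability exponentially small in $n$. This is our benchmark.

\subsection{Optimal Size and the Capacity Threshold}

For a distribution $q$ on $\cA$, let $H(q)$ be its entropy. Let $I(q)$ be the mutual information between a letter drawn from $q$ and its noisy version. Define
\begin{equation}\label{eq:Psi}
\mathcal{K}:=\{(I(q),H(q')):Vq=Vq'\},\qquad\Psi(R):=\max\{v:(u,v)\in\mathrm{conv}\,\mathcal{K},\ u\le R\}.
\end{equation}
Since $\mathcal{K}$ is compact and contains the origin, $\Psi$ is non-decreasing, concave and continuous on $[0,\infty)$.

\begin{theorem}\label{thm:capacity}
Let $V$ be arbitrary and fix $R>0$.
\begin{enumerate}
\item[(i)] Suppose $L\to\infty$ and $n/L\to\infty$. Uniformly over all laws and scores for which some $C_t$ is a good $e^{RL}$-list, Algorithm~\ref{alg:main} satisfies
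\[
\E|\hat C(X_{n+1})|\le\exp\{L\Psi(R)+o(L)\}.
\]
\item[(ii)] For every $\eta>0$ there is $\gamma>0$ such that the following holds for all large $L$. There are a set $S$ of at most $e^{RL}$ labels and a law with $\P[Y\in S]=1$, under which every valid method using at most $e^{\gamma L}$ observations has expected size at least $\exp\{L(\Psi(R)-\eta)\}$.
\end{enumerate}
\end{theorem}

Slightly more than $L$ observations therefore achieve the best exponent available from any subexponential number. The lower bound holds even though the model's list always contains the true label. The noisy data cannot confirm that it does.

Consider bit flips with probability $\epsilon\in(0,1/2)$, and write $H_b$ for binary entropy. Mrs.~Gerber's lemma \citep{wynerziv1973} states that $H_b(\epsilon+(1-2\epsilon)q)$ is a convex function of $H_b(q)$ for $q\in[0,1/2]$. Hence $\mathcal{K}$ is the graph of an increasing concave function, and~\eqref{eq:Psi} becomes explicit.

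\begin{corollary}\label{cor:bsc}
For bit flips, let $R_0:=\log2-H_b(\epsilon)$ be the Shannon capacity. If $R\ge R_0$, then $\Psi(R)=\log2$. If $R<R_0$, then $\Psi(R)=H_b(q)<\log2$, where $q\in[0,1/2)$ solves
\[
H_b\big(\epsilon+(1-2\epsilon)q\big)=H_b(\epsilon)+R.
\]
\end{corollary}

With $\epsilon=0.1$, for instance, lists of size $2^{0.1L}$ grow to about $2^{0.255L}$, and lists of size $2^{0.54L}$ grow to $2^{L-o(L)}$.

Two further cases follow directly from~\eqref{eq:Psi}. If coordinates are erased with probability $\epsilon$, then $\Psi(R)=\min\{R/(1-\epsilon),\log|\cA|\}$. For general $V$, we have $\Psi(0)=0$ if and only if no column of $V$ is a mixture of the others. This condition is much weaker than invertibility, and it suffices for subexponential lists to remain subexponential.

\subsection{The Sample Size Needed to Match Clean Labels}

For $1\le k\le K$, let $r$ be the smallest positive integer such that a Hamming ball of radius $r$ in $\cA^L$ has at least $k$ elements. Put
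\[
D:=L^{1/3}r^{2/3}.
\]

\begin{theorem}\label{thm:sample}
Suppose $V$ has positive entries and linearly independent columns.
\begin{enumerate}
\item[(i)] There is $\kappa=\kappa(V,\alpha,p)$ such that, if $n\ge e^{\kappa D}$ and $C_t$ is a good $k$-list, Algorithm~\ref{alg:main} satisfies $\E|\hat C(X_{n+1})|\le\E|C_t(X)|+1/n$.
\item[(ii)] For every $B\ge1$ there is $\kappa'=\kappa'(V,\alpha,p,B)>0$ such that the following holds for all large $L$ and all $k$. There are a set $S$ of at most $k$ labels and a law with $\P[Y\in S]\ge p$, under which every valid method using at most $e^{\kappa'D}$ observations has expected size at least $B|S|$.
\end{enumerate}
\end{theorem}

Matching the clean size, or coming within any constant factor of it, thus takes $\exp\{\Theta(D)\}$ observations. Lists of polynomial size have the same order of exponent, $L^{1/3}$, as a single label. Every subexponential list can be calibrated from subexponentially many observations. On the other hand, $D/\log k\to\infty$ when $r/L\to0$, so no fixed power of $k$ is enough.

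Part (i) follows from a bound on the cost of estimating the mass of a list. A small bias reduces the variance of the inverse-matrix estimator from $e^{\mathcal{O}(L)}$ to $e^{\mathcal{O}(D)}$.

\begin{proposition}\label{prop:estimator}
Suppose $V$ has linearly independent columns, and let $\eta\in(0,1)$. There is $\kappa_0=\kappa_0(V,\eta)$ such that every $S\subseteq\cA^L$ with $|S|\le k$ admits a function $g_S:\cZ\to\mathbb{R}$ satisfying, for all $y$,
\[
\big|\E[g_S(\tY)\mid Y=y]-\ind{y\in S}\big|\le\eta,\qquad\E[g_S(\tY)^2\mid Y=y]\le e^{\kappa_0D}.
\]
\end{proposition}

\section{Discussion}

The norm of $T^{-1}$ measures the cost of one way of calibrating. The intrinsic cost is described by the set size modulus, which also depends on the sets the model proposes. For structured labels the two differ by an exponential factor in sample size, but the intrinsic cost is still not logarithmic in $K$. In the worst case over scores, one must either accept the enlargement $\Psi$ or collect superpolynomially many labels.

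Our results concern statistical limits, and we have not evaluated Algorithm~\ref{alg:main} numerically. Its constants are not optimized, and for a well-conditioned known $T$ we expect the method of \citet{bortolotti2025} to be preferable in practice. Its convex problems have dimension polynomial in $K$, which is exponential in $L$, although the estimator of Proposition~\ref{prop:estimator} is a sum of only $\mathcal{O}(kD)$ products. Efficient implementations for structured scores remain open. So does the exact size exponent for $n=e^{\gamma L}$ between the ranges covered by Theorems~\ref{thm:capacity} and~\ref{thm:sample}.

\appendix
\setcounter{lemma}{0}
\setcounter{equation}{0}
\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theequation}{A\arabic{equation}}

\section{Mathematical Proofs}\label{app:proofs}

\subsection{Auxiliary Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:test}]
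Replace both sets by their closures. By Sion's minimax theorem,
\[
\inf_\phi\max_{A,B}\big(\E_Ae^{-\phi}+\E_Be^{\phi}\big)=\max_{A,B}\,2\sum_z\sqrt{A(z)B(z)}\le2-h^2.
\]
So for some $\phi$, the numbers $u:=\max_A\E_Ae^{-\phi}$ and $v:=\max_B\E_Be^\phi$ satisfy $u+v\le2-h^2/2$. Adding a constant to $\phi$ makes both equal to $\sqrt{uv}\le1-h^2/4$.
\end{proof}

We will reduce the features to the finite statistic $S=C(X)$. Let $\mathcal{Q}$ be the compact convex set of laws of $(S,Y,\tY)$, with $S\subseteq\cY$, whose conditionals given $S$ lie in $\Gamma$. Let $\nu_0$ be the law of $C(X)$ under $\mu$.

Since $\Gamma$ is closed and convex, replacing $X$ by $C(X)$ maps any law satisfying Assumption~\ref{ass:model} into $\mathcal{Q}$. This does not increase Hellinger distances, and it preserves the coverage of rules that depend on $x$ only through $C(x)$. Conversely, a law $Q\in\mathcal{Q}$ with marginal $\nu_0$ \emph{lifts} to $\cP(\mu)$ by using the conditional $Q(\cdot\mid C(x))$ at $x$. Lifting preserves these coverages and distances.

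\begin{lemma}\label{lem:universal}
There is a rule $c^*$, depending on $x$ only through $C(x)$, such that $\size_\mu(c^*)\le M:=M_\mu(C;p,a,h)$ and $\cov_{P'}(c^*)\ge a$ for every $(C,p,h)$-confusable $P'$.
\end{lemma}

\begin{proof}
Consider the finite problem with feature $S\sim\nu_0$. Its confusable laws form a compact convex set, by joint convexity of $\Hel^2$. Each of them, $Q'$, lifts to a confusable $P'$. Under $P'$, averaging a rule given $C(X)$ changes neither its size nor its coverage. By compactness, some rule on $S$ therefore has size at most $M$ and $Q'$-coverage at least $a$.

The rules on $S$ of size at most $M$ form a compact convex set, and coverage is bilinear. The minimax theorem gives a single $c^*$ that works for all $Q'$. Every confusable $P'$ reduces to such a $Q'$, so $c^*$ works for it too.
\end{proof}

\subsection{Lower Bound on Coverage}

Let $P^\circ\in\cP(\hat\mu)$ have the true conditional law of $(Y,\tY)$ given $X$. We record two facts.

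First, given $\hat\mu$, the features are a uniformly random ordering of $N$ fixed points. Maclaurin's inequality says that the average product of $m$ out of $N$ non-negative numbers is at most the $m$-th power of their mean. Applying it to the numbers $\E[e^{\pm\phi_j(x,\tY)}\mid X=x]$ gives
\[
\E\Big[\prod_{i\in\cI_1}e^{\pm\phi_j(X_i,\tY_i)}\,\Big|\,\hat\mu\Big]\le\big(\E_{P^\circ}e^{\pm\phi_j}\big)^{|\cI_1|}.
\]
Since $(1-\delta_n^2/4)^{n/2}\le e^{-3\ell}$, Markov's inequality yields
\begin{equation}\label{eq:errors}
\begin{aligned}
\P[c_j\text{ accepted}\mid\hat\mu]&\le e^{-3\ell}&&\text{if }\tP^\circ\in\mathcal{B}_j,\\
\P[c_j\text{ not accepted}\mid\hat\mu]&\le e^{-3\ell}&&\text{if }\tP^\circ\in\mathcal{G}_j.
\end{aligned}
\end{equation}

Second, $\hat c$ depends on the observations in $\cI_2$ only through their unordered features, and $n+1\in\cI_2$. Write $\bar c(x):=\E[c(x,Y)\mid X=x]$ for a fixed rule $c$. By exchangeability,
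\begin{equation}\label{eq:exchange}
\P[Y_{n+1}\in\hat C(X_{n+1})]=\E\Big[\frac1{|\cI_2|}\sum_{i\in\cI_2}\bar{\hat c}(X_i)\Big],\qquad\E|\hat C(X_{n+1})|=\E\Big[\frac1{|\cI_2|}\sum_{i\in\cI_2}|\hat c(X_i)|\Big].
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:coverage}]
We may assume $2\delta_n\le\alpha$. By~\eqref{eq:errors}, every accepted rule has $\cov_{P^\circ}(c)\ge1-\alpha+\delta_n$, except with probability at most $2N^2Ke^{-3\ell}\le1/N$. Hence $\E[\cov_{P^\circ}(\hat c)]\ge1-\alpha+\delta_n-1/N$.

Given $\hat\mu$, the average of $\bar c_j$ over $\cI_2$ is the mean of a sample drawn without replacement from numbers in $[0,1]$. Its expectation is $\cov_{P^\circ}(c_j)$, and it is sub-Gaussian with variance proxy $1/(4|\cI_2|)\le1/(2N)$ \citep[Theorem 4]{hoeffding1963}. There are at most $2N^2K+1\le e^{2\ell}$ rules. So the expected largest shortfall of these averages is at most $\sqrt{2\ell/N}$. By~\eqref{eq:exchange}, the coverage is at least $1-\alpha+\delta_n-1/N-\sqrt{2\ell/N}\ge1-\alpha$.
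\end{proof}

\subsection{Theoretical Bounds on Set Size}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix $t$, write $C=C_t$, and set $\eta:=\delta_n/3$. Then $\eta\ge1/N$ and $2N\eta^2\ge3\ell$. Let $c^*$ be the rule of Lemma~\ref{lem:universal} for the modulus $M$ in the statement. Let $p$ be the largest grid point not exceeding $\max\{F(t)-\eta,0\}$, so that $p\ge F(t)-2\eta$. Put $j=(t,p)$ and define
\[
E_1:=\{\cov_{P^\circ}(C)\ge p\},\qquad E_2:=\{c^*\text{ satisfies the constraint in~\eqref{eq:program}}\}.
\]
Both events are determined by $\hat\mu$. Hoeffding's inequality gives $\P[E_1^c]\le e^{-3\ell}$.

To bound $\P[E_2^c]$, let $\mathcal{V}$ be the set of laws $\nu$ that are the common $S$-marginal of some $Q,Q'\in\mathcal{Q}$ with
\[
Q(Y\in S)\ge p,\qquad\Hel(\tilde Q,\tilde Q')\le\delta_n,\qquad\cov_{Q'}(c^*)\le1-\alpha+\delta_n.
\]
This set is compact and convex. If $E_2$ fails, the empirical law $\hat\nu$ of $C(X_1),\dots,C(X_N)$ belongs to $\mathcal{V}$.

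We claim that $\TV(\nu,\nu_0)>\eta$ for all $\nu\in\mathcal{V}$. Suppose not, and fix $\gamma_0\in\Gamma$. Replace $Q$ by
\[
\bar Q(S,\cdot):=(\nu\wedge\nu_0)(S)\,Q(\cdot\mid S)+(\nu_0-\nu)_+(S)\,\gamma_0,
\]
and define $\bar Q'$ in the same way. Both lie in $\mathcal{Q}$ and have marginal $\nu_0$. Reducing the weights and adding a common measure cannot increase the Hellinger distance. Moreover,
\[
\bar Q(Y\in S)\ge p-\eta\ge F(t)-\delta_n,\qquad\cov_{\bar Q'}(c^*)\le1-\alpha+\delta_n+\eta<1-\alpha+2\delta_n.
\]
After lifting, this contradicts the choice of $c^*$, which proves the claim.

If $\mathcal{V}$ is non-empty, the minimax theorem now gives one function $f(S)\in[0,1]$ with $\E_\nu f-\E_{\nu_0}f\ge\eta$ for all $\nu\in\mathcal{V}$. By Hoeffding's inequality, $\P[E_2^c]\le\P[\hat\nu\in\mathcal{V}]\le e^{-3\ell}$.

On $E_1$, the pair $j$ is a candidate and $\tP^\circ\in\mathcal{G}_j$. By~\eqref{eq:errors}, $c_j$ is then accepted except with probability $e^{-3\ell}$. Using~\eqref{eq:exchange} and the definition of $\hat c$,
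\[
\E|\hat C(X_{n+1})|\le\E\Big[\ind{E_1\cap E_2}\frac1{|\cI_2|}\sum_{i\in\cI_2}|c_j(X_i)|\Big]+3Ke^{-3\ell}.
\]
Given $\hat\mu$, the average has expectation $\size_{\hat\mu}(c_j)$, which is at most $\size_{\hat\mu}(c^*)$ on $E_2$. Finally, $\E[\size_{\hat\mu}(c^*)]=\size_\mu(c^*)\le M$ and $3Ke^{-3\ell}\le1/n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $P'$ be $(C,p,h)$-confusable, with witness $P\in\cP_0$. The two laws of the calibration data are within total variation $\sqrt m\,h$.

For (i), let $c(x,y)$ and $c'(x,y)$ be the probabilities that the method includes $y$ at $x$ when calibrated under $P$ and $P'$, respectively. Then $|c-c'|\le\sqrt m\,h$ pointwise and $\cov_{P'}(c')\ge a$. Thus $\cov_{P'}(c)\ge a-\sqrt m\,h$, while $\size_\mu(c)\le s$. Take the supremum over $P'$.

For (ii), let $h=1/(3\sqrt m)$. Under $P$, the calibrated rule has $P'$-coverage at least $a$ with probability at least $3/4-1/3>1/4$. It has size at most $s$ with probability at least $3/4$. So some rule has both properties.
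\end{proof}

The remaining lower bounds use labels independent of $X$, with distributions $\pi$ and $\pi'$. For a valid method using $m$ observations, let $c(y):=\P_\pi[y\in\hat C(X_{m+1})]$. The same argument gives
\begin{equation}\label{eq:twopoint}
\E_\pi|\hat C(X_{m+1})|=\sum_yc(y),\qquad\sum_y\pi'(y)c(y)\ge1-\alpha-m\,\TV(T\pi,T\pi').
\end{equation}

\subsection{Optimal Size and the Capacity Threshold}

\begin{lemma}\label{lem:entropy}
Fix $R>0$, $\theta>\Psi(R)$ and $\eta\in(0,1)$. The following holds for all large $L$. For every $S$ with $|S|\le e^{RL}$ and all distributions $\pi,\pi'$ on $\cA^L$, the set $G:=\{y:\pi'(y)\ge e^{-L\theta}\}$ satisfies
\[
\pi'(G)\ge\pi(S)-\TV(T\pi,T\pi')-\eta.
\]
\end{lemma}

\begin{proof}
Suppose the inequality fails. Couple $Y\sim\pi$ and $Y'\sim\pi'$, with noisy versions $Z$ and $Z'$, so that $\P[Z\ne Z']=\TV(T\pi,T\pi')$. The event $\{Y\in S,\,Y'\notin G,\,Z=Z'\}$ has probability greater than $\eta$. Let $Q$ be the law of $(Y,Y',Z)$ given this event. All entropies and expectations below are under $Q$.

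Put $\lambda:=\log(1/\eta)$. We have $Q(y,z)\le\pi(y)T_{zy}/\eta$, and similarly for $(Y',Z)$. Hence
\begin{equation}\label{eq:entropies}
H(Y)\le RL,\qquad H(Y')\ge L\theta-\lambda.
\end{equation}
By the chain rule for relative entropy, $\E[-\log T_{ZY}]-H(Z\mid Y)\le\lambda$, and likewise for $Y'$.

Let $J$ be uniform on $[L]$ and independent of everything else. Define
\[
U:=(J,Z_1,\dots,Z_{J-1}),\qquad(Y_*,Y'_*,Z_*):=(Y_J,Y'_J,Z_J).
\]
Then $H(Z)=LH(Z_*\mid U)$. Since conditioning reduces entropy and $T$ is a product,
\begin{equation}\label{eq:sandwich}
H(Z\mid Y)\le LH(Z_*\mid Y_*,U)\le L\,\E[-\log V_{Z_*Y_*}]\le H(Z\mid Y)+\lambda.
\end{equation}
The same holds for $Y'$. The first inequality gives
\begin{equation}\label{eq:Ibound}
L\,I(Y_*;Z_*\mid U)\le H(Z)-H(Z\mid Y)\le H(Y)\le RL.
\end{equation}
Also $H(Y'\mid Z)\le LH(Y'_*\mid Z_*,U)$. With~\eqref{eq:entropies} and~\eqref{eq:sandwich} for $Y'$, this gives
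\begin{equation}\label{eq:Hbound}
\begin{aligned}
L\theta-\lambda&\le H(Y')=H(Z)+H(Y'\mid Z)-H(Z\mid Y')\\
&\le L\{H(Z_*\mid U)+H(Y'_*\mid Z_*,U)-H(Z_*\mid Y'_*,U)\}+\lambda=LH(Y'_*\mid U)+\lambda.
\end{aligned}
\end{equation}

For a law $\omega$ of $(Y_*,Y'_*,Z_*)$, let $\Xi(\omega):=(I(Y_*;Z_*),H(Y'_*))$. Let $\chi(\omega)$ be the sum of the conditional relative entropies of $Z_*\mid Y_*$ and $Z_*\mid Y'_*$ with respect to $V$. The map $\Xi$ is continuous, $\chi$ is lower semicontinuous, and $\chi(\omega)=0$ implies $\Xi(\omega)\in\mathcal{K}$. By compactness, for each $\zeta>0$ there is $C_\zeta$, depending only on $V$ and $\zeta$, such that $\mathrm{dist}(\Xi(\omega),\mathcal{K})\le\zeta+C_\zeta\chi(\omega)$ for all $\omega$.

Apply this to the conditional law $\omega_U$ given $U$. By~\eqref{eq:sandwich}, $\E[\chi(\omega_U)]\le2\lambda/L$. So the point $(I(Y_*;Z_*\mid U),H(Y'_*\mid U))$ is within $o(1)$ of $\mathrm{conv}\,\mathcal{K}$, uniformly in $S$, $\pi$ and $\pi'$. Now~\eqref{eq:Ibound} and~\eqref{eq:Hbound} give $\theta\le\Psi(R+o(1))+o(1)$, which is false for large $L$.
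\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}(i)]
Here $\delta_n\to0$. Fix $\theta>\Psi(R)$ and $\eta:=(p-1+\alpha)/2$. Let $P'$ be $(C_t,p-\delta_n,\delta_n)$-confusable, with witness $P$. At each $x$, apply Lemma~\ref{lem:entropy} to $S=C_t(x)$ and the two conditional label distributions. This gives sets $G(x)$ of size at most $e^{L\theta}$. The conditional total variation distances average to $\TV(\tP,\tP')\le\delta_n$. Hence, for large $L$,
\[
\cov_{P'}(G)\ge p-2\delta_n-\eta\ge1-\alpha+2\delta_n.
\]
So the modulus in Theorem~\ref{thm:upper} is at most $e^{L\theta}$. Since $\theta>\Psi(R)$ was arbitrary, the result follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capacity}(ii)]
Choose $R'<R$ with $\Psi(R')>\Psi(R)-\eta/2$. There are finitely many weights $w_u$ and pairs with $Vq_u=Vq'_u$ such that
\[
\sum_uw_uI(q_u)\le R',\qquad\sum_uw_uH(q'_u)=\Psi(R').
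\]
Assign type $u$ to $w_uL+\mathcal{O}(1)$ coordinates. Let $\pi^\circ$ and $\pi'$ be the corresponding products of the $q_u$ and of the $q'_u$. Then $T\pi^\circ=T\pi'=:Q$.

Draw $k=\lfloor e^{RL}\rfloor$ independent words from $\pi^\circ$. Let $\pi$ be their empirical distribution and $S$ its support. We recall the soft covering argument. Put $\tau:=e^{L(R+R')/2}$ and split $T_{zy}$ according to whether it exceeds $\tau Q(z)$. For $Y\sim\pi^\circ$, the part below this level has second moment at most $\tau Q(z)^2$. Therefore
\[
\E\|T\pi-Q\|_1\le2\,\P\big[T_{ZY}>\tau Q(Z)\big]+\sqrt{\tau/k},
\]
where $Z$ is the noisy version of $Y\sim\pi^\circ$. The variable $\log\{T_{ZY}/Q(Z)\}$ is a sum of $L$ independent bounded terms, with mean at most $LR'+\mathcal{O}(1)$. Both terms on the right are thus exponentially small. For some $\gamma>0$ and all large $L$, some choice of words has $\TV(T\pi,T\pi')\le e^{-2\gamma L}$.

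Let $\theta:=\Psi(R)-\eta/2<\Psi(R')$. By the law of large numbers, the labels with $\pi'(y)>e^{-L\theta}$ have total $\pi'$-mass $o(1)$. For $m\le e^{\gamma L}$, inequality~\eqref{eq:twopoint} gives
\[
1-\alpha-o(1)\le\sum_y\pi'(y)c(y)\le o(1)+e^{-L\theta}\sum_yc(y).
\]
Hence $\sum_yc(y)\ge e^{L(\Psi(R)-\eta)}$ for large $L$.
\end{proof}

\subsection{Upper Bound on the Sample Size}

\begin{proof}[Proof of Proposition~\ref{prop:estimator}]
Implicit constants depend only on $V$ and $\eta$. Put
\[
\Lambda:=(L/r)^{1/3}\ge1,\qquad\rho:=6r,\qquad\beta:=e|\cA|\sqrt\Lambda.
\]
Then $D=r\Lambda$ and $k\le(e|\cA|L/r)^r\le\beta^\rho$, so $\beta\log k=\mathcal{O}(D)$. Write $w(y,s)$ for Hamming distance, and assume $S$ is non-empty.

\medskip\noindent\emph{Step 1: partial identifiers.}
We construct sets $E_s\subseteq[L]$, for $s\in S$, with $|E_s|\le\beta\log k$, such that for every $y\in\cA^L$ and every $w\ge0$,
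\begin{equation}\label{eq:count}
\#\{s\in S:s=y\text{ on }E_s,\ w(y,s)=w\}\le\binom{w+\rho+1}{\rho}.
\end{equation}

Consider the prefix tree of $S$, and weight each node by the number of words below it. Call a child \emph{dominant} if it has more than a fraction $1-1/\beta$ of its parent's weight. A node has at most one dominant child. Let $E_s$ be the set of positions at which the path to $s$ enters a non-dominant child.

Each such step multiplies the weight by at most $1-1/\beta$, so $|E_s|\le\beta\log k$. Call such a step \emph{light} if a dominant child was available. A light step multiplies the weight by less than $1/\beta$, so each path has at most $\rho$ light steps.

Fix $y$, and follow the path of a word $s$ that agrees with $y$ on $E_s$. If the node at position $j$ has no dominant child, or its dominant letter is $y_j$, then necessarily $s_j=y_j$. At any other node there are two possibilities. Either $s$ takes the dominant letter and disagrees with $y$, or it makes a light step to $y_j$. The sequence of these choices determines $s$. It has exactly $w(y,s)$ choices of the first kind and at most $\rho$ of the second. Summing $\binom{w+i}{i}$ over $i\le\rho$ proves~\eqref{eq:count}.

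\medskip\noindent\emph{Step 2: a polynomial that isolates distance zero.}
We prescribe zeros and damp the growth with a Chebyshev factor, as is common in work on approximate degree \citep{sherstov2020}. Choose $C_0$ with $2e^2/C_0^8\le\eta$, and put
\[
A:=\rho\Lambda^2,\qquad x_w:=e^{-w/A},\qquad J:=\lceil2\sqrt{C_0}\,\Lambda\rceil.
\]
With $\Ch_J$ the Chebyshev polynomial of degree $J$, define the polynomials
\[
\Phi(x):=\frac{1-\Ch_J(x)}{J^2(1-x)},\qquad\psi(x):=\Phi(x)^{8\rho}\prod_{i=1}^\rho\frac{x-x_i}{1-x_i}.
\]
Since $\Ch_J'(1)=J^2$, we have $\psi(x_0)=1$. Also $\psi(x_w)=0$ for $1\le w\le\rho$.

Let $\rho<w\le L$. Then $1-x_w\ge\min\{w,A\}/(2A)$ and $\min\{w,A\}/\rho\ge\sqrt{w/\rho}$, so
\[
0\le\Phi(x_w)\le\frac{4A}{J^2\min\{w,A\}}\le C_0^{-1}(w/\rho)^{-1/2}.
\]
By concavity, $|x_w-x_i|\le1-x_w\le(w/i)(1-x_i)$ for $i\le\rho$. The product in $\psi(x_w)$ is therefore at most $w^\rho/\rho!\le(ew/\rho)^\rho$ in absolute value. The count in~\eqref{eq:count} is at most $(2ew/\rho)^\rho$. Hence the function
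\[
f(y):=\sum_{s\in S}\ind{s=y\text{ on }E_s}\,\psi(x_{w(y,s)})
\]
satisfies, for every $y$,
\[
|f(y)-\ind{y\in S}|\le\Big(\frac{2e^2}{C_0^8}\Big)^\rho\sum_{w>\rho}(w/\rho)^{-2\rho}\le\eta\cdot\frac{\rho}{2\rho-1}\le\eta.
\]

The degree of $\psi$ is at most $8\rho J+\rho=\mathcal{O}(D)$. The absolute coefficients of $\Ch_J$ sum to at most $3^J$. Division by $1-x$ takes partial sums, so those of $\Phi$ sum to at most $4^J$. Since $1-x_i\ge i/(2A)$ for $i\le\rho$, those of $\psi$ sum to at most
\[
4^{8\rho J}(4A)^\rho/\rho!\le4^{8\rho J}(4e\Lambda^2)^\rho=e^{\mathcal{O}(D)}.
\]

\medskip\noindent\emph{Step 3: an unbiased estimator of $f$.}
The columns of $V$ are independent. So for each letter $a$ there is a function $\xi_a$ of the noisy letter whose mean is $\ind{a'\ne a}$ when the clean letter is $a'$. Let $\sigma^2$ bound all their variances. For $u\in[0,1]^L$, given $Y=y$, the product
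\[
\prod_{j=1}^L\big\{1-(1-u_j)\,\xi_{s_j}(\tY_j)\big\}
\]
has mean $\prod_{j:y_j\ne s_j}u_j$ and second moment at most $\exp\{\sigma^2\sum_j(1-u_j)^2\}$.

For $0\le i\le\deg\psi$, take $u_j=0$ on $E_s$ and $u_j=e^{-i/A}$ elsewhere. The mean is then $\ind{s=y\text{ on }E_s}\,x_{w(y,s)}^i$, and
\[
\sum_j(1-u_j)^2\le\beta\log k+L(\deg\psi/A)^2=\mathcal{O}(D)+\mathcal{O}(L/\Lambda^2)=\mathcal{O}(D).
\]
Let $g_S$ be the sum of these products over $s$ and $i$, weighted by the coefficients of $\psi$. Its mean is $f(y)$. By Minkowski's inequality, its $L^2$ norm is at most $k\,e^{\mathcal{O}(D)}=e^{\mathcal{O}(D)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}(i)]
Take $\eta:=(p-1+\alpha)/4$ and $g(x,z):=g_{C_t(x)}(z)$. Let $P'$ be $(C_t,p-\delta_n,\delta_n)$-confusable, with witness $P$. By the Cauchy--Schwarz inequality,
\[
|\E_Pg-\E_{P'}g|\le\Hel(\tP,\tP')\big\{(\E_Pg^2)^{1/2}+(\E_{P'}g^2)^{1/2}\big\}\le2\delta_ne^{\kappa_0D/2}.
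\]
Hence $\cov_{P'}(C_t)\ge p-\delta_n-2\eta-2\delta_ne^{\kappa_0D/2}$. We have $D\ge1$ and $\log K\le D^3\log|\cA|$. So for large enough $\kappa$, the condition $n\ge e^{\kappa D}$ implies $(3+2e^{\kappa_0D/2})\delta_n\le2\eta$. Then $2\delta_n\le\alpha$ and $\cov_{P'}(C_t)\ge1-\alpha+2\delta_n$. The modulus in Theorem~\ref{thm:upper} is therefore at most $\E|C_t(X)|$.
\end{proof}

\subsection{Lower Bound on the Sample Size}

\begin{proof}[Proof of Theorem~\ref{thm:sample}(ii)]
We use two letters, called $0$ and $1$. The corresponding columns of $V$ are positive. For a small enough $\epsilon\in(0,1/2)$, they can thus be written as $(1-\epsilon)U_0+\epsilon U_1$ and $\epsilon U_0+(1-\epsilon)U_1$, with probability vectors $U_0,U_1$. On these letters, $V$ is a bit flip followed by further randomization. It suffices to bound total variation distances after the bit flips.

Let $\Ber_u$ be the product Bernoulli$(u)$ measure and $*$ convolution modulo $2$. For $u\in(0,1/2]$, put $v_u:=(1-2u)^2/\{u(1-u)\}\le1/u$. The density of $\Ber_u*\delta_y$ with respect to $\Ber_u$ is $\prod_j\{1+y_j\varphi(z_j)\}$, where $\varphi$ has mean $0$ and variance $v_u$. By Cauchy--Schwarz and orthogonality, every complex measure $\Delta$ on a binary cube satisfies
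\begin{equation}\label{eq:chi}
\|\Ber_u*\Delta\|_1^2\le\sum_Ev_u^{|E|}\Big|\sum_y\Delta(y)\prod_{j\in E}y_j\Big|^2,
\end{equation}
where $E$ runs over all sets of coordinates.

Fix the constants
\[
\eta:=\min\Big\{1-p,\frac{1-\alpha}4\Big\},\quad J:=\Big\lceil\frac{2B}{1-\alpha}\Big\rceil,\quad s:=\Big(\frac{eJ}\eta\Big)^2,\quad c_0:=\min\Big\{\frac12,(e^3v_\epsilon)^{-1/2}\Big\}.
\]
Two more, $c_1\le1$ and then $c_2\le1/J$, are chosen in Step 2.

\medskip\noindent\emph{Step 1: two laws that are close under light noise.}
If $r\ge2$, let $\rho:=\min\{r-1,\lfloor c_2L\rfloor\}$. If $r=1$, let $\rho:=1$. For large $L$, we have $\rho\le c_2L$, and $\rho$ is at least a constant times $r$. Take $\rho$ disjoint blocks of length $b:=J\lfloor L/(J\rho)\rfloor\ge L/(2\rho)$. Let $\pi'$ be uniform on the $b^\rho$ words with exactly one $1$ in each block and zeros elsewhere.

If $r\ge2$, let $S$ consist of those words whose within-block positions sum to $0$ modulo $J$. They have weight $\rho\le r-1$, so $|S|\le k$. If $r=1$, let $S$ contain only the zero word. In both cases let $\pi$ be uniform on $S$, and note that $b^\rho\ge J|S|$.

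Put $\Delta:=\pi-\pi'$ and $u_-:=s/b$. We claim that
\begin{equation}\label{eq:light}
\|\Ber_u*\Delta\|_1\le Js^{-\rho/2}\qquad\text{for all }u\in[u_-,1/2].
\end{equation}
If $r\ge2$, expand the congruence in $J$-th roots of unity $\omega$. On the blocks, $\Delta=\sum_{\omega\ne1}\Delta_\omega^{\otimes\rho}$, where $\Delta_\omega:=b^{-1}\sum_{i=1}^b\omega^i\delta_{e_i}$ and the $e_i$ are unit vectors. For $\Delta_\omega$, only singletons $E$ contribute to~\eqref{eq:chi}, and they contribute $v_u/b\le1/s$ in total. The $\ell_1$ norm is multiplicative over blocks, which proves~\eqref{eq:light}. If $r=1$, the same computation applies directly to $\Delta=\delta_0-b^{-1}\sum_i\delta_{e_i}$.

\medskip\noindent\emph{Step 2: extrapolation to zero noise.}
Put
\[
d:=\lfloor c_1L^{1/3}\rho^{2/3}\rfloor,\qquad u_+:=c_0\sqrt{d/L}\le1/2,\qquad x:=\sqrt{u_-/u_+}.
\]
Since $u_-\le2s\rho/L$, for large $L$ we have
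\[
d^2x^2\le\frac{2s}{c_0}c_1^{3/2}\rho^2,\qquad x^2\le\frac{2s}{c_0}\sqrt{\frac2{c_1}}\Big(\frac\rho L\Big)^{2/3}.
\]
Choose $c_1$ so that $dx\le\rho/4$, and then $c_2$ so that $x\le1/8$.

Let $u_0,\dots,u_d$ be the extremal points of the degree $d$ Chebyshev polynomial of the interval $[u_-,u_+]$. Let $\lambda_i$ be the Lagrange weights such that $f(0)=\sum_i\lambda_if(u_i)$ for all polynomials $f$ of degree at most $d$. These weights alternate in sign. Applying the identity to that Chebyshev polynomial gives
\[
\|\lambda\|_1=\Ch_d\Big(\frac{1+x^2}{1-x^2}\Big)\le\Big(\frac{1+x}{1-x}\Big)^d\le e^{4dx}\le\min\{e^\rho,e^{d/2}\}.
\]

Let $\Xi:=\delta_0-\sum_i\lambda_i\Ber_{u_i}$. Its moments in~\eqref{eq:chi} vanish for $|E|\le d$, and are otherwise at most $\|\lambda\|_1u_+^{|E|}$ in absolute value. Since $Lv_\epsilon u_+^2\le d/e^3$,
\begin{equation}\label{eq:Xi}
\|\Ber_\epsilon*\Xi\|_1^2\le\|\lambda\|_1^2\sum_{j>d}\Big(\frac{eLv_\epsilon u_+^2}j\Big)^j\le e^d\sum_{j>d}e^{-2j}\le e^{-d}.
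\end{equation}

\medskip\noindent\emph{Step 3: amplification.}
Let $\Theta:=\sum_i\lambda_i\,\Ber_{u_i}*\Delta$. It has total mass zero, and~\eqref{eq:light} gives $\|\Theta\|_1\le e^\rho Js^{-\rho/2}\le\eta$. Its positive and negative parts $\Theta_\pm$ therefore have a common mass $\theta\le\eta$. Define the probability distributions
\[
\bar\pi:=\frac{\pi+\Theta_-}{1+\theta},\qquad\bar\pi':=\frac{\pi'+\Theta_+}{1+\theta}.
\]
Then $\bar\pi(S)\ge1-\eta\ge p$, and $(1+\theta)(\bar\pi-\bar\pi')=\Delta-\Theta=\Xi*\Delta$. By~\eqref{eq:Xi} and $\|\Delta\|_1\le2$,
\[
\TV(T\bar\pi,T\bar\pi')\le e^{-d/2}.
\]

Suppose $m\le\eta e^{d/2}$, and apply~\eqref{eq:twopoint} to $\bar\pi$ and $\bar\pi'$. We get $\sum_y\bar\pi'(y)c(y)\ge1-\alpha-\eta$, and so $\sum_y\pi'(y)c(y)\ge1-\alpha-2\eta\ge(1-\alpha)/2$. Since $\pi'$ is uniform on $b^\rho\ge J|S|$ words,
\[
\E_{\bar\pi}|\hat C(X_{m+1})|\ge\frac{1-\alpha}2\,J|S|\ge B|S|.
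\]
Finally, $d$ is at least a constant times $D$, and $D\ge L^{1/3}$. Hence $\eta e^{d/2}\ge e^{\kappa'D}$ for some $\kappa'>0$ and all large $L$.
\end{proof}

\end{document}
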